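# Local convex hull estimation of a regular support and its boundary with a data-driven radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give two choices of the radius of the local convex hull estimator that use nothing but the sample. Let the support be a compact $k$-dimensional submanifold of $\mathbb R^d$. Assume that it and its (possibly empty) boundary have positive reach and Lipschitz tangent spaces, and that the density is bounded below by a multiple of the distance to the boundary raised to a power $\alpha\ge-1/2$. With the first radius, the support and its boundary are estimated in Hausdorff distance at the rate $(\ln n/n)^{2/(k+1+2\alpha)}$, and for $k=d$ the estimator is eventually ambient isotopic to the support. With the second radius, for $k=d\ge2$ and $\alpha>-1/2$, the symmetric difference has measure $O(n^{-2/(d+1+2\alpha)})$, which removes the logarithm from Aaron's rate. These rates hold almost surely and in mean, and they are minimax for $k\ge2$.

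**Key Words:** convex hull, support estimation, manifold with boundary, adaptive estimation, geometric inference.

**AMS Classification:** 62G05, 62G20, 62C20.

## 1 Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a law $P$ with compact support $S\subset\mathbb R^d$. The aim is to recover $S$, its boundary and its topology. Following an idea of [GW04], Aaron [Aar14] (see also [AB16]) studied the local convex hull

$$\hat H_r=\bigcup_{X\in\mathcal X_n}\mathcal H(\mathcal B(X,r)\cap\mathcal X_n),$$

where $\mathcal H$ is the convex hull and $\mathcal B(X,r)$ the closed ball. Suppose that balls roll freely inside and outside $S$, and that the density satisfies $f(x)\ge C_1d(x,\partial S)^\alpha$ with $\alpha\ge0$. For $r_n=\lambda(\ln n/n)^{1/(d+1+2\alpha)}$, Theorem 3 of [Aar14] states that, almost surely,

$$|\hat H_{r_n}\Delta S|+d_H(\partial\hat H_{r_n},\partial S)=O\big((\ln n/n)^{2/(d+1+2\alpha)}\big).$$

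Theorem 5 there adds that $\hat H_{r_n}$ is eventually homeomorphic to $S$. This radius depends on the unknown $\alpha$. The choice of the radius, lower-dimensional supports, and densities that are infinite at the boundary are left as open questions.

Two later lines of work are close to these questions. The first concerns the $r$-convex hull [RC07] of a full-dimensional sample with a density bounded below. It attains the mean rate $n^{-2/(d+1)}$ in measure when a rolling radius is known [APR19]. Data-driven versions exist for uniform densities [RS16] and for Lipschitz densities [RS19], in the latter case at the rate $(\ln n/n)^{2/(d+1)}$ in probability.

The second concerns $k$-dimensional manifolds with densities bounded above and below. When there is no boundary, Divol [Div21] selects the scale of a localized convex hull from the data and obtains the rate $(\ln n/n)^{2/k}$, which is minimax [KZ15]. He raises the question of adaptation in the setting of [AB16]. When there is a boundary, Aamari, Aaron and Levrard [AAL23] obtain $(\ln n/n)^{2/(k+1)}$, with a lower bound that matches up to a logarithm. Their Voronoi procedure requires $k$ and several scales tuned to the model.

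Densities that vanish at the boundary are treated in other models in [HPT95], and with unknown exponents in [HNS97] and [PR16].

We keep the estimator $\hat H_r$ and select its radius without knowing $k$, $\alpha$, the reach, any bound on the density, or whether a boundary exists. Under the regularity conditions of Section 3.1, which include those of [Aar14, Theorem 3], [Div21] and [AAL23], we prove the following.

- For $1\le k\le d$ and $\alpha\ge-1/2$, a first radius gives the Hausdorff rate $(\ln n/n)^{2/(k+1+2\alpha)}$ for the support and its boundary. It gives $(\ln n/n)^{2/k}$ if there is no boundary. For $k=d$ it also recovers the ambient isotopy type.
- For $k=d\ge2$ and $\alpha>-1/2$, a second radius gives the rate $n^{-2/(d+1+2\alpha)}$ in measure.
- For $k\ge2$, no estimator improves on these rates uniformly over the model, even by a logarithm and even if it knows $k$ and $\alpha$. Here the lower bounds imposed on the reach and the density are taken small enough.

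Section 2 defines the radii. Section 3 establishes the rates and Section 4 the topological result. The geometric lemmas and the lower bound are proved in the appendix.

**Additional notations.** We write $|A|$ for the Lebesgue measure, $\partial A$ for the topological boundary in $\mathbb R^d$, and $A^\varepsilon=\{x:d(x,A)\le\varepsilon\}$, with $d(x,\emptyset)=\infty$. The Hausdorff distance is truncated at $1$:

$$d_H(A,B)=\min\big\{1,\ \inf\{\varepsilon>0:A\subset B^\varepsilon,\ B\subset A^\varepsilon\}\big\}.$$

It is then a metric on compact sets, the empty set included. A *dyadic* number is a number $2^j$ with $j\in\mathbb Z$. We put $\alpha_+=\max(\alpha,0)$ and abbreviate "eventually almost surely" to e.a.s.

The boundary of $S$ as a manifold is called its *rim* and is denoted by $\Gamma$. Thus $\partial S=\Gamma$ if $k=d$, and $\partial S=S$ if $k<d$.

## 2 Choice of the radius

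For a given $r$, put $K_X=\mathcal H(\mathcal B(X,r)\cap\mathcal X_n)$. We estimate the rim by the compact set $\hat\Gamma_r$ of points $y$ for which some $X\in\mathcal X_n$ and some unit vector $u$ satisfy

$$y\in K_X\cap\mathcal B(X,r/2),\qquad \max_{z\in K_X}\langle z-y,u\rangle=0,\qquad \min_{z\in K_X}\langle z-y,u\rangle\le-r/4 .$$

So $y$ is extreme in a direction in which the local hull is wide. The loss at a radius and the discrepancy between two radii are

$$L(r)=\max\{d_H(\hat H_r,S),\ d_H(\partial\hat H_r,\partial S),\ d_H(\hat\Gamma_r,\Gamma)\},$$

$$\Lambda(r,t)=\max\{d_H(\hat H_r,\hat H_t),\ d_H(\partial\hat H_r,\partial\hat H_t),\ d_H(\hat\Gamma_r,\hat\Gamma_t)\}.$$

Let $n\ge3$, and let $m$ be the power of two such that $2m\le n<4m$. We call $X_{m+1},\dots,X_{2m}$ the *validation points*. The *residual* of a point $x$ at scale $s$ is

$$D_s(x)=d\big(x,\mathcal H(\mathcal X_m\cap\mathcal B(x,s))\big)\in[0,\infty].$$

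**Definition 1.** Put $\kappa_n=\ln\ln n$. Let $\hat s$ be the smallest dyadic $s$ such that

- **(V)** $\max_{m<j\le2m}D_s(X_j)\le s^2$, and
- **(S)** $\Lambda(t,2t)\le\kappa_nt^2$ for every dyadic $t$ with $s\le t\le1/\ln n$.

The first radius is $\hat r=64\hat s$.

Large values of $s$ satisfy both conditions, and almost surely small values violate (V). So $\hat s$ is well defined.

**Definition 2.** Let $\tilde s$ be the smallest dyadic $s\in[1/m,1]$ such that

$$\sum_{m<j\le2m}D_s(X_j)^d\le s^{d+1},$$

with $\tilde s=1$ if there is none. The second radius is $\tilde r=4\tilde s$.

Condition (S) is a comparison in the manner of Lepski [Lep90]. Its threshold diverges because the reach is unknown, so on its own it gives the rate only up to the factor $\kappa_n$. Condition (V) removes this factor. The reason is that a defect wide enough to escape (S) has mass much larger than $1/n$, and a validation point falls in it.

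## 3 Convergence rates

### 3.1 Shape conditions

A closed set has reach at least $R$ if every point at distance less than $R$ from it has a unique nearest point in it [Fed59].

**Definition 3.** Let $0<R\le1$. A compact $\mathcal C^1$ submanifold $S$ with rim $\Gamma$ is *$R$-regular* if, for both $M=S$ and $M=\Gamma$, the set $M$ has reach at least $R$ and the orthogonal projector onto the tangent space of $M$ at $x$ is a $(1/R)$-Lipschitz function of $x\in M$ in operator norm.

**Definition 4.** Let $1\le k\le d$, $\alpha\ge-1/2$ and $C_1>0$. The class $\mathcal P=\mathcal P(k,\alpha,R,C_1)$ consists of the laws whose support $S$ is an $R$-regular $k$-dimensional submanifold, and which have a density $f$ with respect to the volume measure of $S$ such that

$$f\ge C_1\delta^\alpha\ \text{ on }S\setminus\Gamma,\qquad\text{where }\delta(x)=\min\{1,d(x,\Gamma)\}.$$

We put $\beta=k+1+2\alpha\ge k$.

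Neither an upper bound on $f$ nor continuity is assumed. If $\Gamma=\emptyset$, the condition reads $f\ge C_1$, and one can take $\alpha=-1/2$, so that $\beta=k$.

If balls of radius $R_S$ roll freely inside and outside $S$, then $S$ is $\min(1,R_S)$-regular with $k=d$; see [Wal99] and [Aar14, Properties 1, 2 and 4].

If $S$ and $\Gamma$ are $\mathcal C^2$ with reach at least $2R$, as in [AAL23], then $S$ is $R$-regular. Indeed, the second fundamental forms are bounded by $1/(2R)$. For $x,y\in M$ with $\|x-y\|\le2R$, the projection of $[x,y]$ onto $M$ has length at most $2\|x-y\|$ [Fed59, Theorem 4.8]. For more distant points the Lipschitz bound is trivial.

**Convention.** The positive constants $c,C$, those implicit in $O(\cdot)$ and $\asymp$, and the threshold in "$n$ large" depend only on $(k,\alpha,R,C_1)$. They may change from line to line. In the proofs, $n$ is always large.

Let $T_x$ be the tangent space of $S$ at $x$ and $\Pi_x$ the projector onto it. For $b\in\Gamma$, let $T'_b$ be the tangent space of $\Gamma$, let $u_b\in T_b$ be the inward unit vector orthogonal to $T'_b$, and put $T_b^+=T'_b+\mathbb R_+u_b$. For $M\in\{S,\Gamma\}$, Theorem 4.18 of [Fed59] gives

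$$d\big(y-x,\operatorname{Tan}(M,x)\big)\le\|y-x\|^2/(2R)\qquad(x,y\in M).\tag{1}$$

Here $\operatorname{Tan}(S,x)$ is $T_x$ off the rim and $T_x^+$ on it, and $\operatorname{Tan}(\Gamma,x)=T'_x$.

The next two lemmas collect facts of a standard kind. Part (i) of the first is a version of [ALS13, Lemma 12]; see also [Div21, Lemma 3.2].

**Lemma 1.** *Let $S$ be $R$-regular, $x\in S$ and $b\in\Gamma$.*

- *(i) $\mathcal H(S\cap\mathcal B(z,r))\subset S^{r^2/R}$ for all $z\in\mathbb R^d$ and $r>0$.*
- *(ii) $d(x+\nu,S)=\|\nu\|$ if $\nu\perp T_x$ and $\|\nu\|\le R$. Likewise $d(b+tu_b,\Gamma)=|t|$ if $|t|\le R$.*
- *(iii) $d(x+v,S)\le4\|v\|^2/R$ if $v\in T_x$ and $2\|v\|<d(x,\Gamma)$. Likewise $d(b+v,\Gamma)\le4\|v\|^2/R$ if $v\in T'_b$.*
- *(iv) $d(b+v,S)\le C\|v\|^2$ if $v\in T_b^+$.*

**Lemma 2.** *For $P\in\mathcal P$, $x\in S$ and $s\le c$,*

$$P(\mathcal B(x,s))\ge cs^k(s+\delta(x))^\alpha\ge cs^{k+\alpha_+}.$$

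*For $s\le1$, an $s$-separated subset of $S$ has at most $Cs^{-\beta}$ points. If moreover $k=d$, an $s$-separated subset of $\partial S$ has at most $Cs^{1-d}$ points, and $|(\partial S)^s|\le Cs$.*

### 3.2 Convergence rates for the selected radii

**Theorem 1.** *Let $1\le k\le d$, $\alpha\ge-1/2$ and $P\in\mathcal P$. Then*

$$L(\hat r)\le C\Big(\frac{\ln n}{n}\Big)^{2/\beta}\ \text{ e.a.s.,}\qquad\text{and}\qquad \mathbb E\,L(\hat r)\le C\Big(\frac{\ln n}{n}\Big)^{2/\beta}\ \text{ for $n$ large.}$$

*In particular, e.a.s., $\hat\Gamma_{\hat r}$ is empty if and only if $\Gamma$ is empty.*

The constant does not depend on the ambient dimension $d$.

**Theorem 2.** *Let $k=d\ge2$, $\alpha>-1/2$ and $P\in\mathcal P$. Then*

$$|\hat H_{\tilde r}\Delta S|\le Cn^{-2/\beta}\ \text{ e.a.s.,}\qquad\text{and}\qquad \mathbb E\,|\hat H_{\tilde r}\Delta S|\le Cn^{-2/\beta}\ \text{ for $n$ large.}$$

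**Theorem 3.** *Let $2\le k\le d$, $\alpha\ge-1/2$ and $R\le1/2$, and let $C_1$ be small enough in terms of $k$ and $\alpha$. Let $\Theta$ be any one of the targets $S$, $\partial S$, $\Gamma$. For $n$ large,*

$$\inf_{\hat\Theta}\sup_{P\in\mathcal P}\mathbb E\,d_H(\hat\Theta,\Theta)\ge c\Big(\frac{\ln n}{n}\Big)^{2/\beta},\qquad\text{and, if $k=d$,}\qquad \inf_{\hat S}\sup_{P\in\mathcal P}\mathbb E\,|\hat S\Delta S|\ge cn^{-2/\beta}.$$

*The infima are over all estimators.*

Sections 3.3 to 3.5 prove Theorem 1, and Sections 3.6 and 3.7 prove Theorem 2. Theorem 3 is proved in the appendix.

### 3.3 Some results about empty caps

Put $e(s)=\sup_{x\in S}D_s(x)$. Both $D_s$ and $e(s)$ are non-increasing in $s$. By convex separation, for $h\ge0$,

$$D_s(x)>h\iff\text{some unit vector $u$ has }\langle a-x,u\rangle<-h\text{ for all }a\in\mathcal X_m\cap\mathcal B(x,s).\tag{2}$$

A large residual therefore produces an empty cap, as for the ordinary convex hull [DW96]. The caps

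$$\mathcal C(x,u,r)=\{y\in S\cap\mathcal B(x,r):\langle y-x,u\rangle\ge-r^2\}$$

play the part of the tangent cylinders of [Aar14].

**Lemma 3.** *For $x\in S$, $\|u\|\le1$ and $r\le c$, we have $P(\mathcal C(x,u,r))\ge cr^\beta$.*

The proof is in the appendix.

**Lemma 4.** *There is a deterministic dyadic $\rho=\rho_m\asymp(\ln m/m)^{1/\beta}$ such that the event $E_m=\{e(\rho)\le\rho^2\}$ has probability at least $1-m^{-3}$.*

*Proof.* Let $r=(\lambda\ln m/m)^{1/\beta}$. Take an $r^2$-net of $S$ and, for each point $x'$ of it, an $r$-net of the unit ball of $T_{x'}$. By Lemma 2 this can be done with at most $Cr^{-2\beta-k}\le Cm^3$ pairs $(x',w)$. By Lemma 3, all the caps $\mathcal C(x',w,r)$ meet $\mathcal X_m$, except with probability $Cm^{3-c\lambda}$. Fix $\lambda$ so that this is at most $m^{-3}$.

Given $x\in S$ and a unit vector $u$, choose a pair with $\|x-x'\|\le r^2$ and $\|w-\Pi_{x'}u\|\le r$. A point $a\in\mathcal X_m$ of its cap lies in $\mathcal B(x,2r)$, and by (1),

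$$\langle a-x,u\rangle\ge\langle a-x',w\rangle-2r^2-r^2/(2R)\ge-4r^2/R .$$

Hence $e(2r)\le4r^2/R$ by (2). Take for $\rho$ the smallest dyadic number that is at least $2r/\sqrt R$. $\square$

### 3.4 Behavior of the estimators for a given radius

The following bound is deterministic.

**Lemma 5.** *If $r\le c$ and $e(r/16)\le cr$, then $L(r)\le C\eta$, where $\eta=r^2+e(r/16)$.*

*Proof.* The choice of $c$ makes $\eta/r$ as small as needed. Lemma 1(i) and the definition of $e$ give, for every $X\in\mathcal X_n$,

$$K_X\subset S^{r^2/R},\qquad S\cap\mathcal B(X,15r/16)\subset K_X^{\eta},\qquad S\subset\mathcal X_n^{r/16}.\tag{3}$$

Thus $d_H(\hat H_r,S)\le C\eta$.

*The topological boundary.* Suppose first that $k<d$, so that $\partial S=S$. Then $\partial\hat H_r\subset S^{C\eta}$. Each $x\in S$ is within $\eta$ of $\hat H_r$. By Lemma 1(ii), it is also within $2r^2/R$ of a point outside $\hat H_r$. So it is within $C\eta$ of $\partial\hat H_r$.

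Suppose now that $k=d$. Let $\mathcal B(x,2\eta)\subset S$, and take $X\in\mathcal X_n$ within $r/16$ of $x$. If $x\notin K_X$, some point of $\mathcal B(x,2\eta)$ is at distance more than $2\eta$ from $K_X$, contrary to (3). Therefore $\hat H_r\Delta S\subset(\partial S)^{C\eta}$, and so $\partial\hat H_r\subset(\partial S)^{C\eta}$. For $b\in\partial S$, the segment with endpoints $b\pm2C\eta u_b$ joins $\hat H_r$ to its complement, so it meets $\partial\hat H_r$.

*Points of $\hat\Gamma_r$ are close to $\Gamma$.* Let $y\in\hat\Gamma_r$, with associated $X$ and $u$, and take $x\in S$ within $r^2/R$ of $y$. By (1), $K_X\subset(x+T_x)^{2r^2/R}$. Some $z\in K_X$ has $\langle y-z,u\rangle\ge r/4$, and $\|y-z\|\le3r/2$. Hence

$$r/4\le\tfrac32r\|\Pi_xu\|+4r^2/R,$$

and so $\|\Pi_xu\|\ge1/7$.

Let $v$ have the direction of $\Pi_xu$ and length $28\eta/R\le r/4$. Suppose that $d(x,\Gamma)>2\|v\|$. By Lemma 1(iii), $x+v$ is within $r^2/R$ of a point of $S\cap\mathcal B(X,15r/16)$. By (3), that point is within $\eta$ of some $z'\in K_X$. Then

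$$\langle z'-y,u\rangle\ge4\eta/R-2r^2/R-\eta>0,$$

a contradiction. Thus $d(y,\Gamma)\le C\eta$. In particular, $\hat\Gamma_r=\emptyset$ if $\Gamma=\emptyset$.

*Points of $\Gamma$ are close to $\hat\Gamma_r$.* Let $b\in\Gamma$, take $X\in\mathcal X_n$ within $r/16$ of $b$, and put $Q=b+T_b^+$. By (1), Lemma 1(iv) and (3),

$$K_X\subset Q^{C\eta},\qquad Q\cap\mathcal B(b,3r/4)\subset K_X^{C\eta}.\tag{4}$$

Let $y$ be the point of $K_X$ nearest to $z=b-ru_b/8$. By (4), $\ell=\|z-y\|=r/8+O(\eta)$. With $u=(z-y)/\ell$, the point $y$ maximizes $\langle\cdot,u\rangle$ on $K_X$. We bound the three components of $y-b$.

- The component orthogonal to $T_b$ is $O(\eta)$ by (4).
- Along $u_b$ we have $-C\eta\le\langle y-b,u_b\rangle\le\ell-r/8\le C\eta$.
- Let $v\in T'_b$ be a unit vector. Since $\|y-b\|\le r/4+O(\eta)$, (4) shows that both points $y\pm rv/4$ are within $C\eta$ of $K_X$. Maximality of $y$ gives $|\langle v,u\rangle|\le C\eta/r$. Hence $\langle y-b,v\rangle=-\ell\langle u,v\rangle=O(\eta)$.

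So $\|y-b\|\le C\eta$. It follows that $y\in\mathcal B(X,r/2)$ and $u=-u_b+O(\eta/r)$. Finally, some $z'\in K_X$ is within $C\eta$ of $b+ru_b/2$, and $\langle z'-y,u\rangle=-r/2+O(\eta)\le-r/4$. Thus $y\in\hat\Gamma_r$. $\square$

### 3.5 Proof of Theorem 1

*A bound with the factor $\kappa_n$.* On $E_m$, Lemma 5 gives $L(t)\le Ct^2$ for $16\rho\le t\le2/\ln n$. Since $\Lambda(t,2t)\le L(t)+L(2t)$ and $\kappa_n\to\infty$, the value $s=16\rho$ satisfies (S). It also satisfies (V). Summing (S) over dyadic scales gives

$$\Lambda(r,t)\le\kappa_nt^2\qquad\text{for dyadic }\hat s\le r\le t\le1/\ln n.\tag{5}$$

Taking $t=2^{10}\rho$, we obtain

$$\hat r\le2^{10}\rho\quad\text{and}\quad L(\hat r)\le C\kappa_n\rho^2\qquad\text{on }E_m.\tag{6}$$

*Removal of the factor.* Let $\sigma$ be the largest dyadic number not exceeding $\rho/\sqrt{\kappa_{4m}}$. On $E_m$, let $s_*$ be the smallest dyadic $s\ge\sigma$ with $e(s)\le2\rho^2$. It is a function of $\mathcal X_m$, and $s_*\le\rho$. Let $F_m\subset E_m$ be the event that

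$$s_*=\sigma\qquad\text{or}\qquad\max_{m<j\le2m}D_{s_*/4}(X_j)>\rho^2 .$$

Suppose that $s_*>\sigma$. Then $e(s_*/2)>2\rho^2$. By (2), there are $x\in S$ and a unit vector $u$ such that $\langle a-x,u\rangle<-2\rho^2$ for all $a\in\mathcal X_m\cap\mathcal B(x,s_*/2)$. For $y\in\mathcal C(x,u,s_*/4)$ and $a\in\mathcal X_m\cap\mathcal B(y,s_*/4)$, this gives

$$\langle a-y,u\rangle<-2\rho^2+s_*^2/16<-\rho^2 .$$

So $D_{s_*/4}>\rho^2$ on this cap, whose mass is at least $c\sigma^\beta$ by Lemma 3. The validation points are independent of $\mathcal X_m$, and therefore

$$\mathbb P(E_m\setminus F_m)\le e^{-cm\sigma^\beta}\le\exp\big(-c\,\kappa_{4m}^{-\beta/2}\ln m\big)\le e^{-\sqrt{\ln m}}.\tag{7}$$

Now work on $F_m$ and put $t=\max(\hat r,16s_*)\in[16\sigma,2^{10}\rho]$. We have $e(t/16)\le2\rho^2=o(\sigma)$, so Lemma 5 gives $L(t)\le C\rho^2$.

If $s_*>\sigma$, then (V) fails for every $s\le s_*/4$. Hence $\hat r\ge32s_*$ and $t=\hat r$. If $s_*=\sigma$, then either $t=\hat r$, or $t=16\sigma$ and (5) gives $\Lambda(\hat r,t)\le256\kappa_n\sigma^2\le256\rho^2$. In every case $L(\hat r)\le C\rho^2$.

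*Conclusion.* By Lemma 4, (6) and (7), and because $\beta\ge1$,

$$\mathbb E\,L(\hat r)\le C\rho^2+C\kappa_n\rho^2e^{-\sqrt{\ln m}}+m^{-3}\le C\rho^2 .$$

The same event $F_m$ serves for all $n\in[2m,4m)$, and $\mathbb P(F_m^c)$ is summable along $m=2^j$. The Borel–Cantelli lemma gives the almost sure bound. The last assertion of the theorem holds as soon as $L(\hat r)<1$. $\square$

### 3.6 Asymptotic behavior of $\hat H_{\tilde r}\Delta S$

Here $k=d\ge2$ and $\alpha>-1/2$. Let $\tau$ be the smallest dyadic number that is at least $m^{-1/\beta}$. We first bound the error in terms of $\tilde s$, and then bound $\tilde s$.

**Lemma 6.** *We always have $|\hat H_{\tilde r}\Delta S|\le C$. On an event of probability at least $1-m^{-2}$, determined by $X_1,\dots,X_{2m}$, we have $|\hat H_{\tilde r}\Delta S|\le C\max(\tilde s,\tau)^2$.*

*Proof.* The first bound holds because $\hat H_{\tilde r}\subset S^4$ and $|S^4|\le C$ by Lemma 2. So we may assume that $\tilde s\le c$. Put $\bar s=\max(\tilde s,\tau)$. By Lemmas 1(i) and 2, the sets $\hat H_{\tilde r}\setminus S$ and $\{x\in S:\delta(x)<\bar s^2\}$ have measure at most $C\bar s^2$.

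By Chernoff's inequality, a binomial variable $N$ satisfies $\mathbb EN\le2N+24\ln m$ with probability at least $1-m^{-3}$. Conditionally on $\mathcal X_m$, apply this to the number of validation points with $D_s\ge t$, for all dyadic $s,t\in[m^{-2},1]$. By Definition 2, with probability at least $1-m^{-2}$, all these $t$ satisfy

$$m\,P(D_{\tilde s}\ge t)\le2\tilde s^{\,d+1}t^{-d}+24\ln m.\tag{8}$$

For dyadic $h\in[\bar s^2,1]$, put

$$M_h=\{x\in S\setminus\hat H_{\tilde r}:h\le\delta(x)<2h\},\qquad t=\min(\tilde s,h/2).$$

Since $\beta>2$, we have $t/2\ge m^{-2}$.

Let $x\in M_h$. The hull $\mathcal H(\mathcal X_m\cap\mathcal B(x,2\tilde s))$ is contained in $\hat H_{4\tilde s}$, so $D_{2\tilde s}(x)>0$. Take a unit vector $u$ with $\langle a-x,u\rangle<0$ for all $a\in\mathcal X_m\cap\mathcal B(x,2\tilde s)$. On the ball $\mathcal B(x+3tu/4,t/4)\subset S$ we have $D_{\tilde s}\ge t/2$ by (2), and $f\ge ch^\alpha$. Hence

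$$P\big(\mathcal B(x,t)\cap\{D_{\tilde s}\ge t/2\}\big)\ge ct^dh^\alpha .$$

Integrate over $x\in M_h$, and use Fubini's theorem and (8):

$$|M_h|\le Ch^{-\alpha}P(D_{\tilde s}\ge t/2)\le\frac{Ch^{-\alpha}}{m}\big(\bar s^{\,d+1}h^{-d}+\ln m\big).$$

Summing over $h$, and using $1/m\le\tau^\beta\le\bar s^\beta$, gives

$$\sum_h|M_h|\le\frac{C\bar s^{\,2-\beta}}{m}+C\tau^{\beta-2\alpha_+}\ln^2m\le C\bar s^2,$$

because $\beta-2\alpha_+>2$. $\square$

**Lemma 7.** *There are an event $E'_m$ of probability at least $1-m^{-2}$ and a variable $W_m\ge0$, both determined by $X_1,\dots,X_{2m}$, such that*

$$\mathbb EW_m\le C,\qquad\mathbb P(W_m>C)\le C\tau^{d-1},\qquad\tilde s\le C\tau(1+W_m)^{1/(d+1)}\ \text{ on }E'_m .$$

Since $f$ has no upper bound, many validation points may lie near $\partial S$. The proof controls them through their ranks.

*Proof.* Let $E'_m=\{S\subset\mathcal X_m^{\tau/8}\}$. By Lemma 2 it fails with probability at most $C\tau^{-\beta}\exp(-cm\tau^{d+\alpha_+})$. This is at most $m^{-2}$ because $d+\alpha_+<\beta$. Fix $s\ge6\sqrt d\,\tau$. On $E'_m$, (2) shows that $D_s=0$ on $S\setminus(\partial S)^{\tau/2}$.

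*Cells.* Let $b_1,\dots,b_N$ be a maximal $\tau/2$-separated subset of $\partial S$, so that $N\le C\tau^{1-d}$. At $b_i$, use orthonormal coordinates $y=(y',y_d)$ with origin $b_i$ and last axis $u_{b_i}$. Put $Q_i=[-\tau,\tau]^d$ and $Q_i^*=[-3\tau,3\tau]^d$. The $Q_i$ cover $(\partial S)^{\tau/2}$, and each $Q_i^*$ meets at most $C$ others.

The signed distance to $\partial S$ (positive in $S$) is $1$-Lipschitz and equals $\pm R$ at $b_i\pm Ru_{b_i}$. It is therefore $y_d+O(\tau^2)$ on $Q_i^*$.

Let $J$ range over the $2^{d-1}$ cubes of $\mathbb R^{d-1}$ that are products of intervals $\pm[2\tau,3\tau]$. For an integer $z$ with $C\le z\le1/\tau$, the box $J\times[0,z\tau^2]$ has mass at least $c\tau^{d-1}(z\tau^2)^{1+\alpha}\ge c\sqrt z/m$. So for every $1\le z\le1/\tau$ it misses $\mathcal X_m$ with probability at most $Ce^{-c\sqrt z}$. By Minkowski's inequality,

$$Y_i=1+\sum_J\sum_{z=1}^{1/\tau}(z+1)^{2d}\,\mathbf 1\{(J\times[0,z\tau^2])\cap\mathcal X_m=\emptyset\}$$

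satisfies $\mathbb EY_i^2\le C$.

On $E'_m$, all the boxes $J\times[0,\tau]$ and $J\times[2\tau,3\tau]$ meet $\mathcal X_m$. Let $Z_i$ be the smallest integer $z\ge1$ for which all the boxes $J\times[0,z\tau^2]$ do so. Then $Z_i^{2d}\le Y_i$.

*Residuals in a cell.* Work on $E'_m$ and put $K=\mathcal H(\mathcal X_m\cap Q_i^*)$. If one point is chosen in each $J$, their convex hull contains $[-2\tau,2\tau]^{d-1}$. Over this cube, the upper envelope of $K$ is thus at least $2\tau$. The lower envelope $\varphi(y')=\min\{y_d:(y',y_d)\in K\}$ is convex, with values in $[-C\tau^2,Z_i\tau^2]$. Consequently $\varphi$ is $CZ_i\tau$-Lipschitz on $[-\tau,\tau]^{d-1}$, and

$$D_s(x)\le(\varphi(x')-x_d)_+\le CZ_i\tau^2\qquad(x\in S\cap Q_i).\tag{9}$$

For each level $l\ge0$, partition $[-\tau,\tau]^{d-1}$ into $2^{l(d-1)}$ equal cubes, and $Q_i$ into the corresponding vertical columns. Call a validation point a *record* of its column $A$ if it is lower than every point of $\mathcal X_m\cap A$. Let $G_A$ be the number of records of $A$.

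If a validation point $x\in Q_i$ is not a record at level $l$, some $a\in\mathcal X_m$ in its column has $\varphi(a')\le a_d\le x_d$. Then $D_s(x)\le CZ_i\tau^22^{-l}$. So $D_s(x)=0$ if $x$ is never a record. Otherwise the same bound holds, with a larger constant, at the first level $l$ at which $x$ is a record; for $l=0$ this is (9).

Put $Y_i'=\sum_{l\ge0}2^{-ld}\sum_{A\text{ of level }l}G_A^2$. Using $Z_i^dG_A\le Z_i^{2d}+G_A^2$, we get

$$\sum_{m<j\le2m,\ X_j\in Q_i}D_s(X_j)^d\le C\tau^{2d}\sum_{l\ge0}2^{-ld}\sum_{A\text{ of level }l}Z_i^dG_A\le C\tau^{2d}(Y_i+Y_i').$$

Let $W_m=\tau^{d-1}\sum_i(Y_i+Y_i')$. On $E'_m$, the sum in Definition 2 is at most $C\tau^{d+1}W_m$ for every $s\ge6\sqrt d\,\tau$. This gives the bound on $\tilde s$.

*Moments.* The events that two disjoint sets miss $\mathcal X_m$ have non-positive covariance. Hence $\operatorname{Cov}(Y_i,Y_j)\le0$ when $Q_i^*\cap Q_j^*=\emptyset$, and $\sum_iY_i$ has mean and variance at most $CN$.

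Next, condition on the unordered set $\mathcal X_{2m}$, in which almost surely no heights are tied. The validation points form a uniformly chosen $m$-subset. The event $\{G_A\ge g\}$ says that $A$ contains at least $g$ points and that its $g$ lowest points are validation points. If it is possible, its probability is

$$\prod_{q=0}^{g-1}\frac{m-q}{2m-q}\le2^{-g}.$$

The factors decrease with $q$, so such events have non-positive covariance for disjoint columns. By Minkowski's inequality, the conditional second moment of $Y_i'$ is at most $C$. Hence $\sum_iY_i'$ has conditional mean and variance at most $CN$. Chebyshev's inequality and $N\le C\tau^{1-d}$ finish the proof. $\square$

### 3.7 Proof of Theorem 2

By Lemmas 6 and 7, outside an event of probability at most $2m^{-2}$,

$$|\hat H_{\tilde r}\Delta S|\le C\tau^2(1+W_m)\qquad\text{for all }n\in[2m,4m).$$

The mean is therefore at most $C\tau^2+Cm^{-2}\le Cn^{-2/\beta}$. The probabilities $2m^{-2}+C\tau^{d-1}$ are summable along $m=2^j$, which gives the almost sure bound. $\square$

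## 4 Preservation of the topology

**Theorem 4.** *Let $k=d$, $\alpha\ge-1/2$ and $P\in\mathcal P$. For $n$ large, with probability at least $1-Cn^{-3}$, an ambient isotopy of $\mathbb R^d$ carries $S$ onto $\hat H_{\hat r}$. In particular, e.a.s., $\hat H_{\hat r}$ is homeomorphic to $S$ and $\partial\hat H_{\hat r}$ is homeomorphic to $\partial S$.*

The argument on small facets below comes from the proof of Theorem 5 in [Aar14]. There the radius is much larger than $d_H(\mathcal X_n,S)$. We have no such guarantee for $\hat r$, and the first step replaces it by a consequence of (S).

*Proof.* Work on $E_m$, write $r=\hat r$, and fix a dyadic $\theta\asymp\sqrt\rho$. By (6), $r=o(\theta)$. Fix $b\in\partial S$.

**Observations in inward directions.** We claim that for $X\in\mathcal X_n\cap\mathcal B(b,2\theta)$ and every unit vector $v$ with $\langle v,u_b\rangle\ge-1/64$,

$$\max_{z\in K_X}\langle z-X,v\rangle\ge7r/8.\tag{10}$$

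Put $w=15v/16$, $t_j=2^{-j}\theta$ and $\varepsilon_j=d(X+t_jw,\mathcal X_n)\le t_j$. Let $t_j>r$. The midpoint of $X$ and an observation nearest to $X+t_jw$ belongs to $\hat H_{2t_j}$. By (5), this midpoint is within $4\kappa_nt_j^2$ of $\hat H_{\hat s}\subset\mathcal X_n^{\hat s}$. Hence

$$\frac{\varepsilon_{j+1}}{t_{j+1}}\le\frac{\varepsilon_j}{t_j}+\frac{\hat s}{t_{j+1}}+8\kappa_nt_j .$$

By (1) and Lemma 1(iv), $d(X+\theta w,S)\le\theta/64+C\theta^2$. Since $S\subset\mathcal X_n^\rho$, we get $\varepsilon_0/\theta\le1/64+o(1)$. Summing down to the scale $r=64\hat s$ gives

$$\frac{d(X+rw,\mathcal X_n)}{r}\le\frac1{64}+\frac{2\hat s}{r}+16\kappa_n\theta+o(1)\le\frac1{16}.$$

An observation within $r/16$ of $X+rw$ lies in $\mathcal B(X,r)$ and proves (10).

**A cone property.** Let $U$ be the open ball of centre $b$ and radius $\theta$. We claim that

$$y\in\hat H_r\cap U,\quad z\in U\setminus\{y\},\quad\Big\|\frac{z-y}{\|z-y\|}-u_b\Big\|<\frac1{64}\quad\Longrightarrow\quad z\in\hat H_r.\tag{11}$$

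Each polytope $K_X$ that meets $U$ has non-empty interior, since (10) applies to $v$ or to $-v$ for every unit $v$. Because $\hat H_r$ is closed, it suffices to prove (11) for arbitrarily small translates of $[y,z]$. We may thus assume that $y$ is interior to one of these polytopes, and that $[y,z]$ avoids all their faces of dimension at most $d-2$.

Suppose that $z\notin\hat H_r$, and let $[y,y']$ be the longest initial part of $[y,z]$ contained in $\hat H_r$. At $y'$ the segment leaves some $K_X$ through the relative interior of a facet $F$. The outer unit normal $v$ of $F$ satisfies $\langle v,z-y\rangle>0$, so $\langle v,u_b\rangle>-1/64$. By (10),

$$\operatorname{diam}F\le2r\sqrt{1-(7/8)^2}<r .$$

Let $X'$ be a vertex of $F$. Then $X'\in\mathcal X_n\cap\mathcal B(b,2\theta)$ and $F\subset K_{X'}$. By (10) again, $K_{X'}$ contains a point strictly beyond the hyperplane of $F$. The pyramid over $F$ with that apex lies in $\hat H_r$ and contains the points of $[y,z]$ just after $y'$. This contradiction proves (11).

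**The isotopy.** By (6), $L(r)\le\ell:=C\kappa_n\rho^2=o(\theta)$. If $x\in S$ and $d(x,\partial S)>2\ell$, then $\mathcal B(x,\ell)$ meets $\hat H_r$ but not $\partial\hat H_r$, so $x\in\hat H_r$. Together with $\hat H_r\subset S^\ell$, this gives $\hat H_r\Delta S\subset(\partial S)^{2\ell}$.

Put $h=\theta/2$. By the reach condition, $(b,t)\mapsto b+tu_b$ is a homeomorphism from $\partial S\times[-h,h]$ onto $(\partial S)^h$, under which $S$ corresponds to $t\ge0$. By (11),

$$\{t\in[-h,h]:b+tu_b\in\hat H_r\}=[g(b),h],\qquad|g(b)|\le2\ell .$$

The function $g$ is lower semicontinuous because $\hat H_r$ is closed. The conditions on $z$ in (11) are open, so the points with $t>g(b)$ are interior to $\hat H_r$. Hence $g$ is also upper semicontinuous.

For $\lambda\in[0,1]$, move each fibre by the map that fixes $\pm h$, sends $0$ to $\lambda g(b)$, and is affine on $[-h,0]$ and on $[0,h]$. Extended by the identity, this is the required isotopy. $\square$

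## 5 Conclusion and further work

For regular supports of dimension $k\ge2$ and $\alpha\ge-1/2$, the local convex hull attains the minimax Hausdorff rate with a radius computed from the sample alone. In full dimension the same radius recovers the topology, and for $\alpha>-1/2$ a second radius attains the minimax rate in measure.

The results are asymptotic. We have not optimized the constants or studied the computational cost, and Theorem 1 applies only once $\ln\ln n$ exceeds a constant of the model. We claim neither optimality for curves with endpoints nor a topological guarantee for $k<d$. For $\alpha<-1/2$, Theorem 1 applies with $-1/2$ in place of $\alpha$; a faster rate at the boundary would presumably need a radius that varies with the location.

## A Appendix

### A.1 Proof of Lemma 1

(i) Let $y=\sum\lambda_ja_j$ be a convex combination of points of $S\cap\mathcal B(z,r)$. Then $V=\sum\lambda_j\|a_j-y\|^2\le r^2$. Let $p$ be a point of $S$ nearest to $y$ and put $\ell=\|y-p\|$, so that $\ell^2\le V$. The vector $y-p$ has non-positive inner product with every vector of $\operatorname{Tan}(S,p)$. By (1),

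$$\ell^2=\sum\lambda_j\langle y-p,a_j-p\rangle\le\frac{\ell\,(V+\ell^2)}{2R}\le\frac{\ell r^2}{R}.$$

(ii) For $y\in S$, (1) gives $2\langle y-x,\nu\rangle\le\|y-x\|^2$, that is, $\|y-x-\nu\|\ge\|\nu\|$. The same argument applies to $\Gamma$.

(iii) Let $p$ be a point of $S$ nearest to $x+v$. Then $\|p-x\|\le2\|v\|$, so $p\notin\Gamma$ and $x+v-p\perp T_p$. Hence

$$\|x+v-p\|\le d(x-p,T_p)+\|(\Pi_x-\Pi_p)v\|\le4\|v\|^2/R.\tag{12}$$

The same argument applies to $\Gamma$, which has no rim.

(iv) The claim is trivial if $\|v\|>R/2$. Otherwise write $v=v'+tu_b$ with $v'\in T'_b$ and $t\ge0$. By (iii), $d(b+2v',S)\le C\|v\|^2$.

If $t>0$, then $d(b+2tu_b,S)<2t=d(b+2tu_b,\Gamma)$, because $u_b$ points into $S$. So the nearest point of $S$ is not on the rim, and (12) gives $d(b+2tu_b,S)\le C\|v\|^2$. This also holds for $t=0$. The points of $S$ nearest to $b+2v'$ and to $b+2tu_b$ lie in $\mathcal B(b,4\|v\|)$. Apply (i) to their midpoint. $\square$

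### A.2 Proof of Lemma 2

Let $p\in S$, $t\le R/2$ and $t<d(p,\Gamma)$. Given $v\in T_p$ with $\|v\|\le t/4$, let $y$ minimize $\|\Pi_p(y-p)-v\|$ on $S\cap\mathcal B(p,t)$. Then $\|\Pi_p(y-p)\|\le t/2$, so $\|y-p\|<t$ by (1). The vector $w=\Pi_p(y-p)-v\in T_p$ is therefore orthogonal to $T_y$. Since $\|\Pi_p-\Pi_y\|\le1/2$, we get $w=0$. Projections do not increase volume, so $S\cap\mathcal B(p,t)$ has volume at least $ct^k$.

If $d(x,\Gamma)\ge s/4$, take $p=x$. Otherwise let $b$ be the point of $\Gamma$ nearest to $x$, and take $p\in S$ within $Cs^2$ of $b+su_b/2$. In both cases $d(p,\Gamma)\ge s/4$ and $\mathcal B(p,s/8)\subset\mathcal B(x,s)$, and $\delta\asymp s+\delta(x)$ on $\mathcal B(p,s/8)$. This proves the mass bound. The packing bound for $S$ follows, since $k+\alpha_+\le\beta$.

Let $k=d$. By that packing bound, $\partial S$ is covered by at most $C$ balls $\mathcal B(b,R/4)$ with $b\in\partial S$. For $y,z\in\partial S$ in one such ball,

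$$d(z-y,T'_b)\le\frac{\|z-y\|^2}{2R}+\frac{\|z-y\|}{4}\le\frac{\|z-y\|}{2}.$$

So the projection onto $T'_b$ shrinks their distance by a factor at most $2$. This gives the packing bound $Cs^{1-d}$, and then $|(\partial S)^s|\le Cs$. $\square$

### A.3 Proof of Lemma 3

It suffices to show that, for small $t$, the set $\{y\in\mathcal B(x,Ct):\langle y-x,u\rangle\ge-Ct^2\}$ has mass at least $ct^\beta$. One then takes $t=cr$.

We define a symmetric set $V$ of vectors of norm $O(t)$.

- If $d(x,\Gamma)>2t$, let $V$ be the ball of radius $t$ in $T_x$.
- Otherwise, let $b$ be the point of $\Gamma$ nearest to $x$, and put $h=\max\{\langle x-b,u_b\rangle,t^2\}$. Since $x-b\perp T'_b$, (1) gives $x=b+hu_b+O(t^2)$. Let $V=\{v'+au_b:v'\in T'_b,\ \|v'\|\le t,\ |a|\le h\}$.

By Lemma 1(iii) and (iv), there is a constant $C_2\ge1$ such that each $x+v$ with $v\in V$ is within $C_2t^2$ of some $p_v\in S$.

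Restrict $v$ to a cubic lattice of mesh $5C_2t^2$ in the span of $V$, with $u_b$ as an axis in the second case. The balls $\mathcal B(p_v,t^2)$ are then disjoint. At least half of the lattice points of $V$ satisfy $\langle v,u\rangle\ge0$, and their balls lie in the set considered.

In the first case there are at least $ct^{-k}$ such balls. By Lemma 2, their total mass is at least $ct^{k+2\alpha_+}\ge ct^\beta$.

In the second case there are at least $ct^{-(k-1)}h/t^2$ of them, and $\delta(p_v)\le Ch$ by Lemma 1(iii). Their total mass is at least

$$ct^{k-1}h\min(t^{2\alpha},h^\alpha)\ge ct^{k+1+2\alpha},$$

since $h\ge t^2$ and $1+\alpha>0$. $\square$

### A.4 Proof of Theorem 3

We use the classical family of dented balls ([MT95], [APR19]) and a coupon-collector argument.

Work in $\mathbb R^k\subset\mathbb R^d$. For small $w$, take $3w$-separated unit vectors $\xi_1,\dots,\xi_N$ with $N\asymp w^{1-k}$. Fix a smooth $\psi:\mathbb R^k\to[0,1]$, equal to $1$ on $\mathcal B(0,1/4)$ and to $0$ outside $\mathcal B(0,1/2)$. For $\omega\in\{0,1\}^N$, put

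$$h_\omega(\xi)=1-\epsilon w^2\sum_j\omega_j\psi\Big(\frac{\xi-\xi_j}{w}\Big),\qquad S_\omega=\{t\xi:\|\xi\|=1,\ 0\le t\le h_\omega(\xi)\}.$$

We have $\|h_\omega-1\|_{\mathcal C^2}\le C\epsilon$. For a small fixed $\epsilon$, the set $S_\omega$ is therefore a convex body of $\mathbb R^k$ that contains the ball of radius $1/2$ about $0$ and has principal curvatures in $[1/2,2]$. By Blaschke's rolling theorem (see [Wal99]), it is $1/2$-regular. By convexity, the function $g_\omega(t\xi)=h_\omega(\xi)-t$ satisfies $g_\omega/2\le\delta\le g_\omega$ on $S_\omega$.

Let $f_0(x)=(1-\|x\|)^\alpha/Z$ be normalized to be a density on the unit ball. The disjoint cells

$$A_j=\{t\xi:\|\xi\|=1,\ \|\xi-\xi_j\|\le w,\ 1-2w^2\le t\le1\}$$

have a common $f_0$-mass $p\le Cw^\beta$. Let $f_\omega=f_0$ outside the cells. On $A_j$, let $f_\omega$ be the multiple of $g_\omega^\alpha\mathbf 1_{S_\omega}$ that has mass $p$.

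The multiplying factor is at least $1/Z$, as the radial substitution $t\mapsto t+1-h_\omega(\xi)$ shows. Outside the cells, $g_\omega(x)\le1-\|x\|\le2g_\omega(x)$. So all these laws belong to $\mathcal P$ when $C_1$ is small enough.

Give $\omega$ the uniform prior. If $A_j$ contains no observation, changing $\omega_j$ leaves the likelihood unchanged, so the posterior is invariant under this change. The number $N_0$ of empty cells satisfies

$$\operatorname{Var}N_0\le\mathbb EN_0=N(1-p)^n .$$

*Hausdorff distance.* If $\omega_j=0$, the point $\xi_j$ belongs to all three targets. If $\omega_j=1$, it is at distance at least $\epsilon w^2$ from $S_\omega$. By the triangle inequality, every estimator has posterior risk at least $\epsilon w^2/2$ on $\{N_0\ge1\}$.

Take $w^\beta=\lambda\ln n/n$. Then $\mathbb EN_0\ge cw^{1-k}n^{-C\lambda}$. Since $k\ge2$, this tends to infinity for a small fixed $\lambda$. So $\mathbb P(N_0\ge1)\to1$, and the first bound follows.

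*Measure.* Let $k=d$ and $w=n^{-1/\beta}$, so that $\mathbb EN_0\ge cN$. Changing $\omega_j$ alters $S_\omega\cap A_j$ by a set of measure at least $cw^{d+1}$. Each empty cell thus contributes at least $cw^{d+1}$ to the posterior risk. The Bayes risk is at least $cNw^{d+1}\ge cn^{-2/\beta}$. $\square$
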